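\documentclass[oneside,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\xbar}{\bar{\bx}}
\newcommand{\xhat}{\hat{\bx}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Rd}{\mathbb{R}^d}
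\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\title{One-Bit Compressed Sensing via a Gaussian Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Shen (2020), by which a single hard thresholding step estimates a $k$-sparse unit vector in $\Rd$ from $n$ binary measurements with error of order $\lambda^{-1}\sqrt{k \log d/n}$, where $\lambda$ measures the strength of the link. We give a proof that uses no concentration inequality. One coin toss per measurement exhibits the noise as a conditional expectation of an exactly Gaussian vector. The theorem then follows from Jensen's inequality, Markov's inequality and a one-dimensional Gaussian integral. With no further work, the same lines give an explicit constant, cover every confidence level, and replace $\log d$ by $\log(2ed/k)$.
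\end{abstract}

\section{Introduction}\label{sec:intro}

A high-dimensional vector with few non-zero entries can be learned from far fewer observations than it has coordinates. Compressed sensing~(CS) establishes this for linear observations $\inner{\ba_i}{\xbar}$ of a sparse signal $\xbar \in \Rd$~\cite{CT,Donoho}. In 1-bit CS, introduced by \cite{BB}, the sensor keeps only
\begin{equation}\label{eq:sign}
y_i = \sign(\inner{\ba_i}{\xbar}),\quad i = 1, \dots, n,
\end{equation}
or a noisy version of these bits. The bits do not depend on the length of $\xbar$, so one asks for its direction or its support.

\paragraph{Sparse Approximation.}
A natural estimate of the direction is the structured vector best correlated with $\sum_i y_i \ba_i$. This idea was analyzed through the Gaussian mean width in \cite{PV,PVY}, and with an $\ell_1$ penalty in \cite{ZYJ}. Under an exact sparsity constraint the estimate is obtained by hard thresholding~\cite{BBR}. Shen~\cite{Shen} bounded its error without the mean width, allowing a different link function for each measurement. That is the shortest earlier proof we know. Its probabilistic core is a Hoeffding-type inequality imported from the theory of sub-Gaussian random variables.

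\paragraph{Support Recovery.}
The large coordinates of $\sum_i y_i \ba_i$ also locate the support of $\xbar$. Guarantees based on coordinatewise deviation bounds appear in \cite{NLC,MS}, while \cite{Shen} derives one from the $\ell_2$ error.

\subsection{Our Contributions}
We give a self-contained proof of the main theorem of \cite{Shen}. The difficulty in that theorem is that $y_i$ depends on $\ba_i$. As a result $\sum_i y_i\ba_i$ is not Gaussian, and its deviations have to be estimated. We replace the estimate by an identity:
\begin{equation*}
\sum_{i=1}^n y_i \ba_i = n\lambda\, \xbar + 2\sqrt{n}\; \E[\bh \mid \text{data}], \qquad \bh \sim N(\bzero, \bI_d).
\end{equation*}
It holds because an equal mixture of the laws of $y_i\ba_i$ and $-y_i\ba_i$ is standard Gaussian, whatever the link may be. Given the identity, one line bounds an exponential moment of the squared error. The complete proof is in Section~\ref{subsec:proof}.

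\subsection{Related Works}
The identity is a coupling form of the classical symmetrization inequality~\cite[Lemma~6.3]{LT}. Symmetrization was applied to 1-bit CS in \cite[Lemma~5.1]{PV}, which uses the fact that an independent random sign turns $y_i\ba_i$ into a Gaussian vector. We owe this observation to that work. What we add is to write the comparison as an explicit identity and to use it in place of concentration.

Much more generally, every centered sub-Gaussian vector is a multiple of a conditional expectation of a Gaussian vector~\cite[Corollary~1.2]{vH}; see also \cite{ST}. This strengthens Talagrand's comparison theorem, and the coupling is obtained abstractly from Strassen's theorem. We use none of these results, since in our case the coupling can be written down.

\paragraph{Notation.}
For $\bv \in \Rd$, the symbols $\norm{\bv}$, $\norm{\bv}_\infty$ and $\norm{\bv}_0$ denote the Euclidean norm, the largest magnitude of an entry, and the size of the support $\supp(\bv)$. The restriction of $\bv$ to an index set $S$ is $\bv_S$. Logarithms are natural. Numbered statements of \cite{Shen,PV,PVY} refer to the arXiv versions.

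\paragraph{Overview.}
Section~\ref{sec:prob} fixes the model and the estimator. Section~\ref{sec:main} states and proves the theorem and compares the proof with earlier ones. Section~\ref{sec:ext} records two further uses of the coupling, and Section~\ref{sec:con} concludes. The Appendix contains only proofs that the main theorem does not need.

\section{Preliminaries}\label{sec:prob}

Fix $\xbar \in \Rd$ with $\norm{\xbar} = 1$ and $\norm{\xbar}_0 = s$. We observe independent pairs $(\ba_i, y_i) \in \Rd \times \{-1, 1\}$ with
\begin{equation}\label{eq:model}
\E[y_i \mid \ba_i] = \theta_i(\inner{\ba_i}{\xbar}),\quad i = 1, \dots, n.
\end{equation}
The links $\theta_i : \mathbb{R} \to [-1, 1]$ are arbitrary measurable functions and may vary with $i$. Let $\bA$ be the matrix with rows $\ba_i^\top$ and let $\by = (y_1, \dots, y_n)^\top$, so that $\bA^\top \by = \sum_i y_i \ba_i$.

\subsection{The Non-Convex Estimator}

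Given an integer $k \geq 1$, the estimate $\xhat$ is a global optimum of
\begin{equation}\label{eq:prog}
\max_{\bx \in \Rd}\ \inner{\bA^\top \by}{\bx} \quad \text{subject to}\quad \norm{\bx}_0 \leq k,\ \norm{\bx} = 1.
\end{equation}
We assume $k \leq d$, as a larger $k$ gives the same program as $k = d$. We also assume $d \geq 2$, as a statement holding with probability $1 - d^{-10}$ is empty for $d = 1$.

Let $\mathcal{H}_k$ keep the $k$ entries of largest magnitude and set the others to zero. The following closed form is from \cite{BBR}. We will use it only for support recovery.

\begin{proposition}\label{prop:closed}
Almost surely the optimum of \eqref{eq:prog} is unique and equals $\mathcal{H}_k(\bv) / \norm{\mathcal{H}_k(\bv)}$, where $\bv = \bA^\top \by$.
\end{proposition}

\section{Main Results}\label{sec:main}

Put $\lambda_i = \E[g\, \theta_i(g)]$ with $g \sim N(0, 1)$. The assumptions of \cite{Shen} are:
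\begin{enumerate}[label=$(A\arabic*)$, leftmargin=*]
\item $y_i$ is conditionally independent of $\ba_i$ given $\inner{\ba_i}{\xbar}$; \label{as:cond}
\item $\ba_1, \dots, \ba_n$ are independent $N(\bzero, \bI_d)$ vectors; \label{as:gauss}
\item $\lambda := \frac1n \sum_{i=1}^n \lambda_i$ is positive. \label{as:lambda}
\end{enumerate}
We will not need \ref{as:cond}. The second bound below is \cite[Theorem~3.1]{Shen}, with the unspecified absolute constant equal to $28$.

\begin{theorem}\label{thm:main}
In the model \eqref{eq:model}, assume \ref{as:gauss}, \ref{as:lambda} and $k \geq s$. For every $\delta \in (0, 1)$, with probability at least $1 - \delta$,
\begin{equation}\label{eq:sharp}
\norm{\xhat - \xbar} \leq \frac{8}{\lambda} \sqrt{\frac{k \log(2ed/k) + \log(1/\delta)}{n}}.
\end{equation}
Also, with probability at least $1 - d^{-10}$,
\begin{equation}\label{eq:shen}
\norm{\xhat - \xbar} \leq \frac{28}{\lambda} \sqrt{\frac{k \log d}{n}}.
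\end{equation}
\end{theorem}

\begin{remark}
Independence of the pairs $(\ba_i, y_i)$ is not among the numbered assumptions of \cite{Shen}, but it is used there when Hoeffding's inequality is applied. It cannot be dropped. Suppose that all bits in \eqref{eq:sign} are multiplied by one common independent sign, equal to $-1$ with probability $1/4$. Then \ref{as:cond}--\ref{as:lambda} hold, yet with probability $1/4$ the data are noiseless measurements of $-\xbar$.
\end{remark}

\subsection{Noiseless 1-Bit CS}
Under \eqref{eq:sign} we have $\lambda = \E|g| = \sqrt{2/\pi}$, and \eqref{eq:sharp} gives the following.

\begin{corollary}\label{cor:noiseless}
Under \eqref{eq:sign}, \ref{as:gauss} and $k \geq s$, we have $\norm{\xhat - \xbar} \leq \epsilon$ with probability at least $1 - \delta$ once
\begin{equation*}
n \geq 32\pi\, \epsilon^{-2} \big(k \log(2ed/k) + \log(1/\delta)\big).
\end{equation*}
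\end{corollary}

\subsection{Noisy 1-Bit CS}
Suppose that the $i$th bit in \eqref{eq:sign} is flipped with probability $p_i$, independently of the other flips and of $\bA$. Then $\lambda = (1 - 2p)\sqrt{2/\pi}$, where $p = \frac1n\sum_i p_i$.

\begin{corollary}
If $p < 1/2$, Corollary~\ref{cor:noiseless} holds for the flipped bits, with the required sample size multiplied by $(1 - 2p)^{-2}$.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof}

\begin{lemma}[Gaussian coupling]\label{lem:coupling}
Assume \eqref{eq:model} and \ref{as:gauss}. On an extension of the probability space there is a vector $\bh \sim N(\bzero, \bI_d)$ such that
\begin{equation}\label{eq:coupling}
\bA^\top \by = n\lambda\, \xbar + 2\sqrt{n}\, \bw, \qquad \text{where } \bw = \E[\bh \mid \bA, \by].
\end{equation}
\end{lemma}

\begin{proof}
Let $g_i = \inner{\ba_i}{\xbar} \sim N(0,1)$. The Gaussian vector $\ba_i - g_i \xbar$ is centered and independent of $g_i$, so $\E[y_i \ba_i] = \E[\theta_i(g_i)\, \ba_i] = \lambda_i \xbar$.

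Take an independent copy $(\ba_i', y_i')_{i \leq n}$ of the data, toss $n$ fair coins independently of everything else, and set
\begin{equation*}
\bz_i = \begin{cases}
\phantom{-}y_i \ba_i & \text{if the $i$th coin shows heads},\\
-y_i' \ba_i' & \text{if it shows tails}.
\end{cases}
\end{equation*}
Since $y_i = \pm 1$, every bounded measurable $f$ satisfies
\begin{equation*}
\E f(\bz_i) = \tfrac12 \E\big[f(y_i \ba_i) + f(-y_i \ba_i)\big] = \tfrac12 \E\big[f(\ba_i) + f(-\ba_i)\big] = \E f(\ba_i).
\end{equation*}
Thus the independent vectors $\bz_i$ are standard Gaussian, and so is $\bh = n^{-1/2} \sum_i \bz_i$. Finally, $2\,\E[\bz_i \mid \bA, \by] = y_i \ba_i - \lambda_i \xbar$. Summing over $i$ gives \eqref{eq:coupling}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bD = \xhat - \xbar$. Both $\xhat$ and $\xbar$ are unit vectors, so $\inner{\xbar}{\bD} = -\frac12\norm{\bD}^2$. Since $\xbar$ is feasible for \eqref{eq:prog} and $\xhat$ is optimal,
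\begin{equation}\label{eq:basic}
0 \leq \inner{\bA^\top \by}{\bD} = -\frac{n\lambda}{2} \norm{\bD}^2 + 2\sqrt{n}\, \inner{\bw}{\bD}.
\end{equation}
Let $\calF$ be the non-random family of sets $\supp(\xbar) \cup J$ with $|J| = k$. One of them contains $\supp(\bD)$, so \eqref{eq:basic} and Cauchy--Schwarz give $\lambda\sqrt{n}\, \norm{\bD} \leq 4 \max_{S \in \calF} \norm{\bw_S}$. Therefore
\begin{equation}\label{eq:moment}
\E\, e^{n\lambda^2 \norm{\bD}^2/64}
\leq \sum_{S \in \calF} \E\, e^{\norm{\bw_S}^2/4}
\leq \sum_{S \in \calF} \E\, e^{\norm{\bh_S}^2/4}
\leq \binom{d}{k} 2^k.
\end{equation}
The second step is Jensen's inequality for $\bw_S = \E[\bh_S \mid \bA, \by]$. The third uses $|S| \leq 2k$ and $\E\, e^{g^2/4} = \sqrt2$ for $g \sim N(0,1)$. By Markov's inequality, with probability at least $1 - \delta$,
\begin{equation*}
\norm{\bD}^2 \leq \frac{64}{n\lambda^2} \log\bigg( \binom{d}{k} \frac{2^k}{\delta} \bigg).
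\end{equation*}
The bound $\binom{d}{k} \leq (ed/k)^k$ gives \eqref{eq:sharp}. For $\delta = d^{-10}$ the argument of the logarithm is at most $d^{2k+10} \leq d^{12k}$, and $64 \cdot 12 < 28^2$ gives \eqref{eq:shen}.
\end{proof}

\begin{remark}[Other Signal Structures]
Sparsity plays no role in Lemma~\ref{lem:coupling}. Replace the feasible set of \eqref{eq:prog} by the unit vectors in a union of $M$ subspaces of dimension at most $m$, one of which contains $\xbar$. Then $\bD$ lies in the span of $\xbar$ and one of these subspaces. Using orthogonal projections onto these spans in place of restrictions to $S$, we obtain \eqref{eq:moment} with right-hand side $M\, 2^{(m+1)/2}$.
\end{remark}

\subsection{Comparison to Prior Works}

Two elementary steps are shared with \cite{Shen}. One is the formula $\E[y_i\ba_i] = \lambda_i\xbar$, which is found in \cite{PV,PVY,ZYJ} and which we derive as in \cite{PVY}. The other is the optimality argument behind \eqref{eq:basic}. From there, \cite{Shen} passes through the $\ell_1$- and $\ell_\infty$-norms and reduces the theorem to a deviation bound for $\norm{\bA^\top\by - n\lambda\xbar}_\infty$, its Lemma~3.6. The proof of that lemma introduces the $\psi_2$-norm, bounds it for a Gaussian variable, and shows that centering at most doubles it. It then invokes the Hoeffding-type inequality \cite[Proposition~5.10]{V} and a union bound. The cited inequality rests in turn on the equivalence between moment growth, moment generating function bounds and tail decay.

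In our proof the sum in \eqref{eq:moment} does the job of the union bound, and the coin tosses and Jensen's inequality replace the rest of this chain. No tail or moment generating function of $y_i\ba_i$ has to be estimated, because the only exponential integral is taken against the Gaussian law. The outcome is also sharper, since \eqref{eq:sharp} has $\log(2ed/k)$ where the $\ell_\infty$ route gives $\log d$.

The rate in \eqref{eq:sharp} is not itself new. For a common link it is obtained in expectation in \cite[Theorem~2.1 and Section~2.4]{PVY}, with a separate argument for high probability in Section~9 of that paper. That approach splits the noise into components along and orthogonal to $\xbar$ and controls the latter by a local mean width. The width of the sparse vectors comes from \cite[Lemma~2.3]{PV}, which is proved by Gaussian concentration of measure. The proof of \cite[Theorem~1.1]{PV} is closest in spirit to Lemma~\ref{lem:coupling}. It combines symmetrization of expectations and of tails with Gaussian concentration, and gives an error of order $n^{-1/4}$. Both papers treat general constraint sets, and \cite{PVY} also treats real-valued responses, whereas our coupling uses $|y_i| = 1$.

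\section{Extensions}\label{sec:ext}

The identity \eqref{eq:coupling} also handles two related questions from \cite{Shen}. The proofs are in the Appendix.

\subsection{Support Recovery}

Write $\bar{x}_{\min}$ for the smallest magnitude of a non-zero entry of $\xbar$.

\begin{theorem}\label{thm:supp}
Under the conditions of Theorem~\ref{thm:main}, suppose that
\begin{equation*}
\bar{x}_{\min} > \frac{28}{\lambda}\sqrt{\frac{\log d}{n}}.
\end{equation*}
Then, with probability at least $1 - d^{-10}$, we have $\supp(\xbar) \subseteq \supp(\xhat)$, with equality if $k = s$.
\end{theorem}

Up to constants, this threshold is smaller by a factor $\sqrt{k}$ than the one in \cite[Theorem~4.2]{Shen}. The gain comes from comparing coordinates directly, as is done for related models in \cite{NLC,MS}.

\subsection{Model Misspecification}

When $k < s$ the signal is not feasible, and the natural target is its normalized leading part $\bu = \mathcal{H}_k(\xbar)/\norm{\mathcal{H}_k(\xbar)}$.

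\begin{theorem}\label{thm:misspec}
In the model \eqref{eq:model}, assume \ref{as:gauss} and \ref{as:lambda}, and let $1 \leq k \leq d$. With probability at least $1 - d^{-10}$,
\begin{equation*}
\norm{\xhat - \bu} \leq \frac{28}{\lambda}\sqrt{\frac{k \log d}{n}} + 2\sqrt{2k}\, \norm{\bu - \xbar}_\infty.
\end{equation*}
\end{theorem}

This corresponds to \cite[Theorem~4.7]{Shen}. The last coefficient is printed there as $\sqrt{2k}$, but the derivation drops a factor $2$ when dividing by $\lambda/2$. With that factor restored it also gives $2\sqrt{2k}$.

\section{Conclusion}\label{sec:con}

For binary responses and a Gaussian design, the centered vector $\bA^\top\by - n\lambda\xbar$ is $2\sqrt{n}$ times a conditional expectation of a standard Gaussian vector. Every convex function of the noise is therefore controlled by the corresponding Gaussian integral. For one-shot hard thresholding this reduces the error analysis to the two displays \eqref{eq:basic} and \eqref{eq:moment}.

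\appendix

\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:closed}}
\begin{proof}
The vector $\bv$ always equals one of the $2^n$ vectors $\sum_i \pm\ba_i$, each of which has law $N(\bzero, n\bI_d)$. Hence its entries are almost surely non-zero and of distinct magnitudes. A unit vector $\bx$ supported in a set $J$ of size $k$ satisfies $\inner{\bv}{\bx} \leq \norm{\bv_J}$, with equality exactly when $\bx_J = \bv_J/\norm{\bv_J}$. The right-hand side is largest exactly when $J$ indexes the $k$ entries of largest magnitude.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:supp}}
\begin{proof}
By Jensen's inequality, $\sum_{j=1}^d \E\, e^{w_j^2/4} \leq \sqrt2\, d \leq d^2$. By Markov's inequality, with probability at least $1 - d^{-10}$ we have $\norm{\bw}_\infty^2 \leq 48 \log d$. On this event \eqref{eq:coupling} gives
\begin{equation*}
\norm{\bA^\top\by - n\lambda\xbar}_\infty \leq 14\sqrt{n \log d} < \tfrac12 n\lambda\, \bar{x}_{\min}.
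\end{equation*}
The entries of $\bA^\top\by$ thus have magnitude above $\frac12 n\lambda\bar{x}_{\min}$ on $\supp(\xbar)$ and below it elsewhere. Since $k \geq s$, the claim follows from Proposition~\ref{prop:closed}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:misspec}}
\begin{proof}
Let $\bD = \xhat - \bu$, and define $\calF$ with $\supp(\bu)$ in place of $\supp(\xbar)$. Since $\bu$ is feasible, \eqref{eq:coupling} gives
\begin{equation*}
0 \leq \inner{\bA^\top\by}{\bD} = -\frac{n\lambda}{2}\norm{\bD}^2 + n\lambda\inner{\xbar - \bu}{\bD} + 2\sqrt{n}\,\inner{\bw}{\bD}.
\end{equation*}
The vector $\bD$ is supported in a member of $\calF$, which has at most $2k$ elements. By Cauchy--Schwarz,
\begin{equation*}
\norm{\bD} \leq 2\sqrt{2k}\,\norm{\bu - \xbar}_\infty + \frac{4}{\lambda\sqrt{n}} \max_{S \in \calF}\norm{\bw_S}.
\end{equation*}
The last two inequalities in \eqref{eq:moment} still hold. By Markov's inequality, $\max_{S \in \calF}\norm{\bw_S}^2 \leq 48 k \log d$ with probability at least $1 - d^{-10}$, and $4\sqrt{48} < 28$.
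\end{proof}

\begin{thebibliography}{99}

\bibitem{BBR}
S.~Bahmani, P.~T. Boufounos, and B.~Raj.
Robust 1-bit compressive sensing via gradient support pursuit.
Preprint, 2013.

\bibitem{BB}
P.~T. Boufounos and R.~G. Baraniuk.
1-bit compressive sensing.
In \emph{Conference on Information Sciences and Systems}, 2008.

\bibitem{CT}
E.~J. Cand\`es and T.~Tao.
Decoding by linear programming.
\emph{IEEE Transactions on Information Theory}, 51(12):4203--4215, 2005.

\bibitem{Donoho}
D.~L. Donoho.
Compressed sensing.
\emph{IEEE Transactions on Information Theory}, 52(4):1289--1306, 2006.

\bibitem{LT}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem{MS}
A.~Mazumdar and N.~Sangwan.
Exact recovery of sparse binary vectors from generalized linear measurements.
arXiv:2502.16008, 2025.

\bibitem{NLC}
M.~Neykov, J.~S. Liu, and T.~Cai.
$L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs.
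\emph{Journal of Machine Learning Research}, 17, 2016. arXiv:1511.08102.

\bibitem{PV}
Y.~Plan and R.~Vershynin.
Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach.
\emph{IEEE Transactions on Information Theory}, 59(1):482--494, 2013. arXiv:1202.1212.

\bibitem{PVY}
Y.~Plan, R.~Vershynin, and E.~Yudovina.
High-dimensional estimation with geometric constraints.
\emph{Information and Inference}, 6(1):1--40, 2017. arXiv:1404.3749.

\bibitem{Shen}
J.~Shen.
One-bit compressed sensing via one-shot hard thresholding.
In \emph{Conference on Uncertainty in Artificial Intelligence}, PMLR 124:510--519, 2020. arXiv:2007.03641.

\bibitem{ST}
A.~Song and M.~Talagrand.
A very short proof of the subgaussian convex-order comparison theorem.
arXiv:2610.07876, 2026.

\bibitem{vH}
R.~van Handel.
On the subgaussian comparison theorem.
arXiv:2512.18588, 2025.

\bibitem{V}
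R.~Vershynin.
Introduction to the non-asymptotic analysis of random matrices.
arXiv:1011.3027, 2010.

\bibitem{ZYJ}
L.~Zhang, J.~Yi, and R.~Jin.
Efficient algorithms for robust one-bit compressive sensing.
In \emph{International Conference on Machine Learning}, 2014.

\end{thebibliography}

\end{document}
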